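# Short Converse Proofs for PIR with Reusable and Single-Use Side Information: One Reusable Message, and Partial Results for One Single-Use Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits single-server Private Information Retrieval with Reusable and Single-use Side Information (PIR-RSSI), with $K$ messages, of which the user holds $M_1$ as reusable and $M_2$ as single-use side information. Let $P=\min\{K-M_1-M_2,\lceil K/(M_2+1)\rceil\}$. A theorem of Heidarzadeh and Sprintson states that the rate is at most $1/P$ if $M_1=1$ or $M_2=1$. Its proof is a case analysis, written out for $(M_1,M_2)=(1,1),(1,2),(2,1)$. We replace that analysis with short arguments that cover all protocols when $M_1=1$, and all scalar-linear protocols when $M_2=1$. For arbitrary protocols with $M_2=1$, they cover every $K$ if $M_1\le2$, and all but finitely many $K$ for each larger $M_1$. For the exceptional $K$ we prove only a weaker bound, short of $P$ by less than $\sqrt{2M_1}$ messages. We also show that the conjectured capacity $1/P$ for general parameters is exceeded at $K=9$, $M_1=M_2=3$.

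## I. Introduction

In the PIR-RSSI problem, introduced by Heidarzadeh and Sprintson [1], a user retrieves one of $K$ messages from a server while holding $M_1+M_2$ of the others. The identities of the wanted message and of $M_1$ of the held messages must stay hidden. The identities of the other $M_2$ may leak.

Kadhe et al. [2] found the capacity to be $1/(K-M_1)$ for $M_2=0$, and $1/\lceil K/(M_2+1)\rceil$ for $M_1=0$. These two cases were related to MDS codes and locally recoverable codes in [3]. For $M_1,M_2\ge1$, let

$$P:=\min\{K-M_1-M_2,\ \lceil K/(M_2+1)\rceil\}.$$

The main result of [1] is that the capacity is $1/P$ when $M_1=1$ or $M_2=1$. The difficult part is the converse, for which we know of no proof besides the one in [1]. That proof classifies the ways in which decoding sets can overlap. It is carried out for $(M_1,M_2)=(1,1),(1,2),(2,1)$, the last through several levels of subcases, and the other parameters are said to be similar.

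In this work, we avoid the classification. For $M_1=1$, we make one greedy pass and decode in one of two orders. For $M_2=1$, we take a smallest set of messages that, together with the answer, determines all the others, and observe that its possible exchanges form a cover-free family. For scalar-linear protocols with $M_2=1$, we count the zeros of the coding matrix in two ways.

**We do not recover the full statement of [1].** The missing case is that of protocols that are not scalar-linear, with $M_2=1$, $M_1\ge3$, and $K$ in the finite range given in Remark 1. Every case whose proof is written out in [1] is covered. No result of [1] is assumed.

## II. Problem Setup

We use the model of [1]. Bold symbols are random variables, and $[K]=\{1,\dots,K\}$. Let $M_1,M_2\ge1$ and $K>M_1+M_2$. The messages $\mathbf X_1,\dots,\mathbf X_K$ are independent and uniform on $\mathbb F_q^n$, each with entropy $B=n\log_2q$. We write $X_I=(X_i)_{i\in I}$.

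The user has a demand index $W$, a reusable index set $R$ of size $M_1$, and a single-use index set $S$ of size $M_2$. The triple $(\mathbf W,\mathbf R,\mathbf S)$ is uniform subject to $\{W\},R,S$ being disjoint. The user sends a possibly randomized query $\mathbf Q$, with $(\mathbf W,\mathbf R,\mathbf S,\mathbf Q)$ independent of the messages. The answer $\mathbf A$ is a function of the query and the messages. A protocol must satisfy two conditions.

1. *Privacy:* $\mathbf Q$ is independent of $(\mathbf W,\mathbf R)$.
2. *Recoverability:* $X_W$ is determined by $A,Q,X_{R\cup S}$ and $(W,R,S)$.

The *rate* is $B/H(\mathbf A)$, and the *capacity* is the supremum of the rates. A protocol is *scalar-linear* if each answer has the form $GX$, where $X$ has rows $X_1,\dots,X_K$ and $G$ is a matrix over $\mathbb F_q$ determined by the query.

## III. Main Results

Theorem 1 is the converse, proved in Section IV. Theorem 2 concerns achievability and is proved in Section V. Let $g$ be the least positive integer with $\binom{g+1}{2}\ge M_1-1$. Then $g=1$ for $M_1\le2$, and $g-1<\sqrt{2M_1}$ always.

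**Theorem 1.** *A PIR-RSSI protocol has rate at most $1/P$ in each of the following cases:*

*(i) $M_1=1$;*

*(ii) $M_2=1$, and at least one of $M_1\le2$, $K\le M_1+5$, $K\ge2(M_1+g)$ holds;*

*(iii) $M_2=1$, and the protocol is scalar-linear.*

*Moreover, every protocol with $M_2=1$ satisfies*

$$H(\mathbf A)\ge\min\{K-M_1-g,\ \lceil K/2\rceil\}\,B.\tag{1}$$

The three cases have independent proofs. Cases (i) and (ii) already replace the entire case analysis written out in [1].

**Theorem 2.** *If $q\ge K$, the capacity is at least $1/P$. If $K=9$ and $M_1=M_2=3$, the capacity is at least $1/2$ over every field.*

The first assertion is due to [1]. We derive both from one symmetrization argument, and the resulting protocols are scalar-linear. Hence the bound $1/P$ in Theorem 1 is tight for $q\ge K$.

**Remark 1.** The part of [1, Theorem 1] not proved here concerns protocols that are not scalar-linear, with

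$$M_2=1,\qquad M_1\ge3,\qquad M_1+6\le K<2(M_1+g).$$

For $M_1=3$, this is the single value $K=9$. In this range, (1) falls short of $P$ by at most $g-1$ messages. We have neither a proof of the exact bound there nor a counterexample.

**Remark 2.** It is conjectured in [1, Remark 2] that the single-server capacity is $1/P$ for all parameters. Since $P=3$ for $K=9$ and $M_1=M_2=3$, Theorem 2 disproves this conjecture.

## IV. Proof of Theorem 1

Since $H(\mathbf A)\ge H(\mathbf A\mid\mathbf Q)$, it suffices to bound the entropy of the answer to each query. Fix a query $Q$ of positive probability and condition on it throughout. The messages remain independent and uniform, and the answer is a fixed function of them.

Write $I\to J$ if the answer and $X_I$ determine $X_J$. We abbreviate $I\cup\{x\}$ and $I\setminus\{x\}$ to $I+x$ and $I-x$. Call $J$ *removable* if $[K]\setminus J\to J$, and let $d$ be the largest size of a removable set. The next two lemmas are the usual starting point [1], [2].

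**Lemma 1.** *For every $M_1$-set $R$ and every $W\notin R$, there is an $M_2$-set $S$, disjoint from $R+W$, with $R\cup S\to W$.*

*Proof:* By privacy, $(W,R)$ has positive probability given $Q$. Hence so does $(W,R,S)$ for some $S$. Conditioning on this triple does not change the distribution of the messages, so recoverability gives $R\cup S\to W$. ∎

In particular, every singleton is removable, and $d\ge1$.

**Lemma 2.** *The answer has entropy at least $dB$.*

*Proof:* If $J$ is removable, then $H(\mathbf A)\ge H(\mathbf A\mid\mathbf X_{[K]\setminus J})\ge H(\mathbf X_J\mid\mathbf X_{[K]\setminus J})=|J|B$. ∎

### A. Case (i): $M_1=1$

A list of distinct indices is removable if each entry can be decoded from a set that avoids it and all later entries, since we can then decode the entries in order. We build such a list greedily, as in [1], [2]. Comparing two decoding sets for the same demand is also done in [1]. The simplification comes from making this comparison before choosing the reusable index for the greedy pass.

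If $K=M_2+2$, then $P=1\le d$. Assume $K\ge M_2+3$, and fix an index $W$. Lemma 1 gives an $(M_2+1)$-set $N\not\ni W$ with $N\to W$. Applying it again with a reusable index outside $N+W$ gives a different $(M_2+1)$-set $N'\not\ni W$ with $N'\to W$. Choose

$$u\in N\setminus N',\qquad y\in N-u.$$

Mark the $M_2+2$ indices of $N+W$. While an unmarked index remains, call it $W_i$, use Lemma 1 to find an $M_2$-set $S_i\not\ni W_i$ with $S_i+y\to W_i$, and mark $S_i+W_i$. If this takes $t$ steps, then

$$K\le(t+1)(M_2+1)+1.\tag{2}$$

By construction, $N$ contains no $W_i$, and $S_i+y$ contains none of $W_i,\dots,W_t$.

- If some $S_i$ contains $W$ or $u$, then an index was marked twice, so (2) is strict. The list $W,W_1,\dots,W_t$ is removable, using $N$ for $W$. Thus $d\ge t+1\ge K/(M_2+1)$.
- Otherwise, the list $W_1,\dots,W_t,W,u$ is removable, using $N'$ for $W$ and $[K]-u$ for $u$. Thus $d\ge t+2\ge K/(M_2+1)$.

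Either way $d\ge P$, and Lemma 2 completes the proof. ∎

### B. Case (ii) and the bound (1): $M_2=1$

Call an indexed family of sets *$j$-cover-free* if no member lies in the union of at most $j$ other members. The empty union is allowed, so all members are nonempty. The next lemma is Bassalygo's bound (see [4]), with the induction started one step later to gain an additive 1.

**Lemma 3.** *Let $h\ge2$. If a $d$-set has an $(h-1)$-cover-free family of $k>d$ subsets, then $d\ge\binom{h+1}{2}+1$.*

*Proof:* We use induction on $h$. For $h=2$, an antichain of nonempty subsets of a set of size $d\le3$ has at most $d$ members, by inspection.

For $h\ge3$, take such a family $C_1,\dots,C_k$ with $d$ least. No point lies in exactly one member, since we could delete that point and that member. Hence $|C_1|\ge h$, as otherwise at most $h-1$ other members would cover $C_1$. The $k-1$ sets $C_i\setminus C_1$, $i\ge2$, form an $(h-2)$-cover-free family on $d-|C_1|<k-1$ points. So $d-h\ge\binom h2+1$. ∎

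Let $J$ be a removable set of size $d$, and put $I=[K]\setminus J$, $k=K-d$ and $h=k-M_1$. Then $I\to[K]$, and no set of fewer than $k$ indices has this property.

If $d\ge P$, both (ii) and (1) follow from Lemma 2. So assume $d<P$, which means that $k>d$ and $h\ge2$. For $W\in I$, let

$$C_W=\{s\in J:\ I-W+s\to W\}$$

be the set of indices that can replace $W$. We claim that these $k$ subsets of $J$ are $(h-1)$-cover-free. The argument resembles the proof of Tits's bound for Steiner systems [5, Ch. 19].

Let $Y$ be an $h$-subset of $I$, and let $W\in Y$. Lemma 1 with $R=I\setminus Y$ gives $s\ne W$ with $R+s\to W$. If $s\in I$, then $I-W\to[K]$, which is impossible. So $s\in C_W$. If also $s\in C_V$ for some $V\in Y-W$, then from $I-V-W+s$ we could decode $W$, then $V$, then everything. That set has only $k-1$ elements, so this too is impossible. The claim follows.

Lemma 3 now gives $d\ge\binom{h+1}2+1$, and therefore

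$$M_1=k-h\ge d+1-h\ge\binom h2+2.$$

By the definition of $g$, this forces $h\le g$, that is, $d\ge K-M_1-g$. This proves (1).

Under the assumption $d<P$, we have also obtained:

- $g\ge h\ge2$, so $M_1\ge3$;
- $K=M_1+h+d\ge M_1+6$;
- $K<2k\le2(M_1+g)$.

Each hypothesis in (ii) contradicts one of these, so $d\ge P$ in case (ii). ∎

### C. Case (iii): $M_2=1$, scalar-linear protocols

Consider the following property of a matrix.

> $(*)$ If $Y$ is a set of columns on which at least $|Y|-2$ rows vanish, then for each $W\in Y$ some row is nonzero at $W$ and vanishes on $Y-W$.

**Lemma 4.** *A matrix with property $(*)$ has at least as many rows as columns.*

The count that ends the proof is borrowed from the Motzkin–Conway proof of the de Bruijn–Erdős theorem (see [5, Ch. 19]).

*Proof:* Let the matrix be $D\times k$, and use induction on $k$. The case $k=0$ is trivial, and for $k=1$ property $(*)$ supplies a row. Let $k\ge2$. Applying $(*)$ to pairs of columns shows that every column contains a zero. Let $a_V$ and $b_s$ be the numbers of zeros in column $V$ and in row $s$.

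Fix a zero entry $(s,V)$. Keep the rows other than $s$ that vanish at $V$, and the columns other than $V$ at which $s$ vanishes. This $(a_V-1)\times(b_s-1)$ submatrix inherits $(*)$. Indeed, suppose at least $|Y|-2$ of its rows vanish on a set $Y$ of its columns. These rows and $s$ vanish on $Y+V$, so $(*)$ applies to $Y+V$ in the whole matrix. For $W\in Y$, the row it supplies vanishes at $V$ and is nonzero at $W$, so it differs from $s$ and belongs to the submatrix.

By induction, $a_V\ge b_s$ at every zero entry $(s,V)$. Summing over the zero entries gives

$$k=\sum_{(s,V)}\frac1{a_V}\le\sum_{(s,V)}\frac1{b_s}\le D.\qquad∎$$

Let the answer be $GX$ with $G$ of rank $D$, so that its entropy is $DB$. After row reduction and relabeling of the messages, we may take $G=[\,\mathrm{Id}_D\mid E\,]$. The rows of $E$ are indexed by $[D]$, and its $k=K-D$ columns by $I=[K]\setminus[D]$. Suppose $D<P$, so that $k>D$ and $k\ge M_1+2$. We show that $E$ satisfies $(*)$, contradicting Lemma 4.

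Let $W\in Y\subseteq I$, let $Z$ be the set of rows vanishing on $Y$, and assume $|Z|\ge|Y|-2$. The set $F=Z\cup(I\setminus Y)$ has at least $k-2\ge M_1$ elements. By Lemma 1, $F+s\to W$ for some $s\ne W$.

Column $W$ of $G$ is then not spanned by the columns outside $F+s+W$. Otherwise, some vector in the kernel of $G$ would vanish on $F+s$ but not at $W$, and $X_W$ would not be determined. Hence some vector $v=\lambda G$ has $v_W\ne0$ and support inside $F+s+W$.

The rows in $Z$ contribute nothing to $v$ on $Y$, so $\lambda_i\ne0$ for some $i\in[D]\setminus Z$. Since $v_i=\lambda_i$ for $i\in[D]$, every such $i$ equals $s$. Thus $s\in[D]$, the vector $v$ vanishes on $Y-W$, and on $Y$ it is a nonzero multiple of row $s$. This is the row required by $(*)$. ∎

## V. Proof of Theorem 2

We adapt the random relabeling of [3, Theorem 2], which turns a fixed code into a private protocol.

**Lemma 5.** *Let $G$ be a $D\times K$ matrix. Suppose that for every $M_1$-set $R$ and every $W\notin R$, the message $X_W$ is determined by $GX$, $X_R$, and at most $M_2$ further messages other than $X_W$. Then the capacity is at least $1/D$.*

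*Proof:* Extend the indices of these further messages to an $M_2$-set $\sigma(W,R)$ disjoint from $R+W$. The user sends a permutation $\pi$ of $[K]$, chosen uniformly from

$$\Pi_S=\{\pi:\ \pi(S)=\sigma(\pi(W),\pi(R))\}.$$

The server moves each $X_i$ to position $\pi(i)$ and applies $G$. Recoverability holds by the choice of $\sigma$, and $H(\mathbf A)\le DB$.

For fixed $(W,R)$, the sets $\Pi_S$ partition the permutations of $[K]$. They have equal sizes: if $\rho$ fixes $R+W$ pointwise and maps $S'$ to $S$, then $\pi\mapsto\pi\circ\rho$ is a bijection from $\Pi_S$ to $\Pi_{S'}$. Since $\mathbf S$ is uniform given $(W,R)$, the query is a uniform permutation given $(W,R)$. This proves privacy. ∎

*The rate $1/P$:* We use the two codes of [1], [2]. For $q\ge K$, let $G$ be a $(K-M_1-M_2)\times K$ Vandermonde matrix with distinct nodes. Then $GX$ and any $M_1+M_2$ messages determine all the others. Alternatively, split $[K]$ into $\lceil K/(M_2+1)\rceil$ groups of size at most $M_2+1$, and let $GX$ list the group sums. Then $X_W$ is determined by $GX$ and the rest of its group. Lemma 5 applies to both matrices, and one of them has $P$ rows.

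*The rate $1/2$ for $K=9$, $M_1=M_2=3$:* Split $[9]$ into three groups of three, with message sums $T_1,T_2,T_3$. Let $GX=(T_1-T_2,\ T_2-T_3)$, which determines every difference $T_i-T_j$. Given $(W,R)$, one of the two groups not containing $W$ holds at most one element of $R$. Set this group aside. The other two groups consist of $W$, at least two elements of $R$, and at most three further indices. The difference of their sums therefore yields $X_W$ from $X_R$ and at most three further messages. Lemma 5 applies with $D=2$. ∎
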